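# Anticipated attitudes in the sequential Clarke mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential Clarke mechanism a player can change the taxes of others at no cost to himself. We determine what happens when earlier players foresee how this freedom will be used. Types are common knowledge, strategies are pure, and the last player resolves ties. For unbounded type sets, all subgame perfect equilibria are efficient at all type profiles if and only if the last player wishes to raise the tax of every other player. If he wishes to lower some taxes, and is not neutral towards any group, then the last of his beneficiaries to move is a dictator. For a public project with bounded types, the decision is efficient if all players are spiteful. If all are kind, it follows an explicit rule, which for suitable bounds and generic types is quota or majority voting.

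## 1 Introduction

### 1.1 Motivation

The Clarke tax makes a player bear the loss that he imposes on the others. It is also wasted money, so it seems harmless to let players reduce each other's taxes when this costs them nothing. Apt and Estévez-Fernández [1] showed that they can do so when types are announced one after another: a player who sees that the decision is settled exaggerates in its favour.

However, a tax that is expected to be cancelled deters nobody. Suppose that A, B and C value a project at 60, 70 and 150, and that its cost of 300 is shared equally. Let C move first and announce 300. If A and B are truthful, he gains 50 from the project and pays a tax of 70. If they minimize taxes, they announce 300 as well. Then C pays no tax, and a project worth less than its cost is built.

This leads to our question. *Which decision does the sequential Clarke mechanism select when the players' attitudes towards each other are anticipated, and which attitudes keep it efficient?*

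### 1.2 Anticipated attitudes

We describe an attitude by weights on the other players. A positive weight marks a friend, whose tax one prefers to lower, and a negative weight marks a foe. We study pure subgame perfect equilibria with commonly known types, letting the last player resolve ties between decisions.

For the choice among finitely many projects with unbounded type sets, we prove the following.

* Equilibria exist for every attitude of the last player. They are all efficient, at all type profiles, exactly when all other players are his foes (Theorems 3.2 and 4.1).
* If he has a friend, and no non-empty group has total weight zero, then his last friend to move obtains a favourite decision and pays nothing (Theorem 4.2).
* These results hold whether his attitude only breaks ties or enters his payoff with any strength, provided the other players maximize their own utilities.
* The contrast persists when every player adds $\alpha$ times the utility of the others to his own. The decision is exactly efficient for $-1/(n-1)<\alpha<0$, and is dictated by player $n-1$ for $\alpha>0$ (Theorem 5.1).
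* Every VCG mechanism with piecewise linear taxes that are bounded from below has inefficient equilibria (Theorem 6.1).

For a single project of cost $c$ with types in $[0,r_i]$, we solve the game when all players are kind and when all are spiteful. Spite again gives efficiency (Theorem 8.1). Kindness gives an explicit rule (Theorem 7.1). For generic types it is a vote with quota $q$ among the first $n-1$ players if all $r_i=c/q$ for an integer $q<n$. It is simple majority rule if all $r_i=2c/n$ and $n$ is odd.

We do not treat incomplete information, or more than two decisions with bounded types.

### 1.3 Related work

The strategies of [1] are optimal against fixed later announcements. In [2, Section 5] the same authors observe that a player can profit by deviating from them to an extreme announcement, as in our example. They then exclude such deviations through their choice of equilibrium notion. Apt and Markakis [3] show that in the sequential Vickrey auction only the last player has a dominant strategy, and they also work within a restricted class of strategies. We admit all deviations. To our knowledge the resulting equilibria have not been determined before.

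Prat and Rustichini [9] proved that all equilibria of sequential common agency are efficient. We show that a spiteful last player turns the Clarke mechanism into such a game. When spite only breaks ties, the sufficiency part of Theorem 4.1 is this reduction combined with their result. The device of making one's successors indifferent, used in Section 5, appears in the Price & Choose mechanism of Echenique and Núñez [6]. Our existence proof adapts the method of Harris [7], with polyhedral sets in place of compact ones.

Schummer and Velez [11] study sequential revelation for strategy-proof rules, with emphasis on non-bossy ones. Our results come from the bossiness of the Clarke mechanism. Aradhye, Lagziel and Solan [4] show that for a single item and simultaneous bids, immunity to spite is incompatible with efficiency in every non-trivial, truthful, individually rational mechanism. In our setting spite is what secures efficiency.

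That anticipated help distorts incentives is the Samaritan's dilemma of Buchanan [5]; see also Lindbeck and Weibull [8]. Savva, Lombardi and Jain [10] find a different conflict between altruism and implementation, for Berge equilibrium.

### 1.4 Plan of the paper

Section 2 defines the game and Section 3 proves that equilibria exist. The main results are in Section 4. Section 5 puts attitudes into the payoffs of all players, and Section 6 considers other VCG mechanisms. The last two sections deal with the bounded public project.

## 2 Preliminaries

There are $n\ge2$ players and a finite set $D$ of at least two **decisions**. The **type** of player $i$ is a function $v_i:D\to\mathbb R$ from a set $\Theta_i$. A decision is **efficient** if it maximizes $V:=\sum_i v_i$.

We write $\mathbf 1_d$ for the indicator function of $d\in D$, and $x^+:=\max(x,0)$. The **spread** of a function on $D$ is its maximum minus its minimum.

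Players $1,\dots,n$ in turn publicly announce $b_i\in\Theta_i$. Let $B_i:=b_1+\dots+b_i$. Together with his announcement, player $n$ names a decision $d$ that maximizes $B_n$. (With a fixed tie-breaking rule, a player who wants a decision to win as narrowly as possible need not have a best move.)

We call $(b_1,\dots,b_n,d)$ a **play** and $(b_1,\dots,b_i)$, for $0\le i<n$, a **history**. The **Clarke tax** and the **utility** of player $i$ are
$$\tau_i:=\max_{k\in D}\sum_{j\ne i}b_j(k)-\sum_{j\ne i}b_j(d),\qquad u_i:=v_i(d)-\tau_i .$$

The types are common knowledge. An **equilibrium** is a profile of pure strategies in which, after every history, the player to move maximizes his payoff given the strategies of his successors. Unless stated otherwise, the payoff of player $i$ is $u_i$.

An **attitude** of player $i$ is a vector of reals $(w_j)_{j\neq i}$. Player $j$ is his **friend** if $w_j>0$ and his **foe** if $w_j<0$. Player $i$ **follows** the attitude if, after every history, his move minimizes $\sum_{j\ne i}w_j\tau_j$ among the moves that lead to the same decision and the same $\tau_i$. This is the tax minimization problem of [1, Section 6], with weights and with the reactions of later players taken into account.

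A player is **kind** if he follows an attitude with all weights positive, and **spiteful** if he follows one with all weights negative. An attitude is **definite** if no non-empty set of players has total weight zero. All attitudes outside finitely many hyperplanes are definite, including the kind and the spiteful ones.

The **margins** of a play are the numbers $m(k):=B_n(d)-B_n(k)\ge0$.

**Lemma 2.1.**

(i) *In every play, $\tau_n=\max B_{n-1}-B_{n-1}(d)$, and for all $j$,*
$$\tau_j=\max_{k\in D}\,\bigl(b_j(d)-b_j(k)-m(k)\bigr).$$

(ii) *We have $0\le\tau_j\le b_j(d)-\min b_j$. The upper bound is attained if all margins are zero. The lower bound is attained if $m(k)$ is at least the spread of $b_j$ for all $k\ne d$.*

(iii) *If $\Theta_n=\mathbb R_+^D$, then after every history of length $n-1$, player $n$ can realize any decision $d$ with any margins $m\geq 0$ such that $m(d)=0$.*

**Proof.** Part (i) restates the definition of the tax, and (ii) follows from it. For (iii), he announces $K-m-B_{n-1}$ with a large constant $K$. □

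In Sections 3–6 we assume that $\Theta_i=\mathbb R_+^D$ for all $i$. This is the problem of choosing a project from [1, Section 9], without upper bounds.

## 3 Existence of equilibria

Fix an attitude $w$ of player $n$ and a number $\varepsilon\ge0$, and put
$$\Phi:=\sum_{j<n}w_j\tau_j,\qquad \hat v:=v_n+\varepsilon\sum_{j<n}w_jv_j .$$
A **$(w,\varepsilon)$-equilibrium** is an equilibrium in which each player $j<n$ has payoff $u_j$, while player $n$ follows $w$ and has payoff
$$u_n+\varepsilon\sum_{j<n}w_ju_j=\hat v(d)-\tau_n-\varepsilon\Phi. \tag{1}$$
For $\varepsilon=0$ his attitude only breaks ties. Nothing is assumed about how the other players break theirs.

The sets of moves are not compact, so we rely on linearity. Identify $D$ with a finite set of integers. A set is **semilinear** if it is a finite union of sets defined by finitely many strict or weak linear inequalities. A function is **piecewise linear** if it is continuous and has a semilinear graph.

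By Fourier–Motzkin elimination, sets defined from semilinear sets by Boolean operations and quantifiers are semilinear. A closed semilinear set is a finite union of closed convex polyhedra, so its projections are closed. In particular, a piecewise linear function that is bounded above on a non-empty closed semilinear set attains its maximum there.

**Lemma 3.1.** *Let $0\le k<n$, and let the payoffs $u_1,\dots,u_k$ be piecewise linear and bounded above. Let $Z$ be a closed semilinear set of plays that contains an extension of every history of length $k$. Then one can select such an extension for each of these histories, and strategies for players $1,\dots,k$, so that each of these players maximizes his payoff after every history.*

**Proof.** Put $Z_k:=Z$. Suppose that $Z_i$ is closed and semilinear and contains an extension of every history of length $i$. The set
$$A:=\{(h,b_i,y)\mid \text{some } z'\in Z_i \text{ extends } (h,b_i) \text{ and has } u_i(z')\le y\}$$
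is a projection of a closed semilinear set, hence is closed and semilinear.

Let $Z_{i-1}$ consist of those $z\in Z_i$ such that $(h,b_i,u_i(z))\in A$ for all $b_i$, where $h$ is the initial part of $z$ of length $i-1$. This set is semilinear, and it is an intersection of closed sets. It contains an extension of every $h$, namely any maximizer of $u_i$ among the extensions of $h$ in $Z_i$.

Now assign to each history $h$ of length $i\le k$ an extension $z(h)\in Z_i$, starting with any element of $Z_0$. If $z(h)$ extends $(h,b_i)$, let $z(h,b_i):=z(h)$. Otherwise choose $z(h,b_i)\in Z_i$ with $u_i(z(h,b_i))\le u_i(z(h))$, which is possible since $z(h)\in Z_{i-1}$. If after each $h$ the player to move acts according to $z(h)$, no deviation is profitable. □

**Theorem 3.2.** *For all types, all $w$ and all $\varepsilon\ge0$, a $(w,\varepsilon)$-equilibrium exists.*

**Proof.** Let $Z$ be the set of plays in which the move of player $n$ maximizes (1) and also minimizes $\Phi$ among the moves with the same decision.

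By Lemma 2.1, both (1) and $\Phi$ are piecewise linear in $(b_1,\dots,b_{n-1},d,m)$, and the available pairs $(d,m)$ do not depend on the history. So $Z$ is closed and semilinear. For a fixed history and decision, $\Phi$ is bounded and hence attains its minimum. Choosing the best decision then gives an extension in $Z$. Since $u_j\le\max v_j$, Lemma 3.1 applies with $k=n-1$. □

## 4 The attitude of the last player

We first identify the attitudes that guarantee efficiency.

**Theorem 4.1.** *Fix $w$ and $\varepsilon\geq0$. Every $(w,\varepsilon)$-equilibrium at every type profile yields an efficient decision if and only if $w_j<0$ for all $j<n$.*

**Proof.** Suppose that all weights are negative. Put $p_j:=b_j-\min b_j$ and $\lambda_j:=1-\varepsilon w_j>0$. By Lemma 2.1, zero margins maximize all the taxes $\tau_j$ with $j<n$ at once. Hence $\tau_j=p_j(d)$ after every history.

We show by downward induction that after every history of length $i$ the decision maximizes
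$$F_i:=V+\sum_{j\le i}\lambda_j(p_j-v_j).$$
For $i=n-1$, the payoff (1) equals $F_{n-1}(d)$ plus a term that does not depend on $d$.

Assume the claim for $i$, and fix a history of length $i-1$. Let $G:=F_{i-1}-\lambda_iv_i$, so that $F_i=G+\lambda_ip_i$. If an announcement of player $i$ leads to $d$, then $G(d)+\lambda_ip_i(d)\ge\max G$, and therefore
$$\lambda_iu_i\le F_{i-1}(d)-\max G .$$
On the other hand, for any $e\in D$ and $\delta>0$, the announcement $\lambda_i^{-1}(\max G-G(e)+\delta)\mathbf 1_e$ leads to $e$ and gives
$$\lambda_iu_i=F_{i-1}(e)-\max G-\delta .$$
So the equilibrium decision maximizes $F_{i-1}$. As $F_0=V$, it is efficient.

Conversely, suppose that $w_j\ge0$ for some $j$. Take $d\ne e$, $v_j:=\mathbf 1_d$ and $v_n:=2\cdot\mathbf 1_e$, and let the other types be $0$. Let $K$ exceed the spread of $\hat v$. Consider the play in which $j$ announces $K\mathbf 1_d$, the other players $l<n$ announce $0$, and player $n$ selects $d$ with margins $K$ against all other decisions. Nobody pays a tax.

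After these $n-1$ announcements, every move of player $n$ has $\Phi=w_j\tau_j\ge0$, and every decision other than $d$ costs him $K$. So his move maximizes (1) and minimizes $\Phi$. Each other player receives his largest possible utility.

Take an equilibrium from Theorem 3.2 and change it only at the histories along this play, so that the play results. We obtain a $(w,\varepsilon)$-equilibrium with the inefficient decision $d$. □

The next theorem describes what replaces efficiency. A friend of player $n$ would like to make a huge announcement and rely on being excused from the tax. The difficulty is that foes may move after him. They could outbid him, and player $n$ might accept taxing his friend in order to tax them.

**Theorem 4.2.** *Let $w$ be definite with at least one positive weight, let $j$ be the largest index with $w_j>0$, and let $\varepsilon\ge0$. In every $(w,\varepsilon)$-equilibrium, after every history of length $j-1$, the decision maximizes $v_j$ and $\tau_j=0$.*

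**Proof.** Fix the equilibrium, the history and a maximizer $d$ of $v_j$. We show that for large $K$ the announcement $b_j=K\mathbf 1_d$ leads to $d$ with $\tau_j=0$. This suffices, because $u_j\le\max v_j$, with equality only in the outcomes described in the theorem.

Let $W:=\sum_l|w_l|$, and let $C>0$ bound the spreads of $v_1,\dots,v_{n-1}$, $\hat v$ and $b_1,\dots,b_{j-1}$. Consider the play that follows $K\mathbf 1_d$, with decision $e$ and margins $m$.

*Step 1. The taxes are bounded independently of $K$.*

For $l<j$ we have $\tau_l\le C$ by Lemma 2.1(ii). A player $l$ with $j<l<n$ could announce $0$ and pay nothing, so he too has $\tau_l\le C$. Player $n$ could achieve $\Phi=0$ with the same decision by using large margins. Hence
$$w_j\tau_j-CW\le\Phi\le0. \tag{2}$$
In particular $\Phi\ge-CW$ and $\tau_j\le CW/w_j$.

Player $n$ could also select a maximizer of $B_{n-1}$ with large margins and obtain at least $\min\hat v$. So by (1),
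$$\tau_n\le C':=C+\varepsilon CW.$$

*Step 2. For large $K$ we have $e=d$.*

Suppose that $e\ne d$. Then
$$C'\ge\tau_n\ge B_{n-1}(d)-B_{n-1}(e)\ge K-nC-\sum_{j<l<n}\bigl(b_l(e)-b_l(d)\bigr).$$
For $K>C'+nC$ there must therefore be a player $l$ with $j<l<n$ and
$$b_l(e)-b_l(d)\ge (K-C'-nC)/n .$$
By definiteness and the choice of $j$, all players between $j$ and $n$ are foes of player $n$.

Let player $n$ select $e$ with zero margins instead. Then $j$ pays nothing, each earlier player pays at most $C$, and $l$ pays at least $b_l(e)-b_l(d)$. The resulting value of $\Phi$ is at most
$$CW-|w_l|\,(K-C'-nC)/n .$$
For large $K$ this is below $-CW$. Since player $n$ follows $w$, this contradicts (2).

*Step 3. For large $K$ we have $\tau_j=0$.*

Let $\mu:=\min_{k\ne d}m(k)$, so that $\tau_j=(K-\mu)^+$. Suppose that $\tau_j>0$. Then $\mu\ge K-CW/w_j>C$ for large $K$.

For $s\in[-\tau_j,\ \mu-C]$, let player $n$ select $d$ with the margins $m(k)-s$ for $k\ne d$. These are at least $C$, so the players before $j$ pay nothing. Player $j$ pays $\tau_j+s$. A player $l$ with $j<l<n$ pays $(\gamma_l+s)^+$, where
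$$\gamma_l:=\max_{k\ne d}\bigl(b_l(d)-b_l(k)-m(k)\bigr).$$
Thus
$$\Phi(s)=w_j(\tau_j+s)+\sum_{j<l<n}w_l(\gamma_l+s)^+ .$$
The weights in the sum are negative, so this function is concave. It is minimal at the interior point $s=0$, hence constant. But its right derivative at $0$ is
$$w_j+\sum_{j<l<n,\ \gamma_l\ge0}w_l,$$
which is non-zero because $w$ is definite. This contradiction completes the proof. □

So among definite attitudes only the signs of the weights matter, and hostility towards later players, however strong, does not weaken the dictator. A kind last player makes his predecessor a dictator. If all players are kind and the order is drawn uniformly and revealed before play, the mechanism is a random dictatorship.

**Example 4.3.** Take the values from [1, Section 9], without the bounds. Players A, B and C value two projects at $(6,9)$, $(12,1)$ and $(30,40)$, so project 2 is efficient. For the order A B C we obtain the following.

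| attitude $(w_A,w_B)$ of C | the decision maximizes | project |
|---|---|---|
| $(2,1)$ or $(-2,1)$ | $v_B$ | 1 |
| $(2,-1)$ | $v_A$ | 2 |
| $(-2,-1)$ | $v_A+v_B+v_C$ | 2 |

## 5 Attitudes in the payoffs of all players

Now let each player $i$ have the payoff $u_i+\alpha_i\sum_{j\ne i}u_j$. No rule for breaking indifferences is imposed.

**Theorem 5.1.** *In each of the following cases an equilibrium exists, and the conclusion holds in every equilibrium.*

(i) *If all $\alpha_i>0$, no tax is paid and the decision maximizes $v_{n-1}+\alpha_{n-1}\sum_{j\ne n-1}v_j$.*

(ii) *If all $\alpha_i<0$, the decision maximizes $(1-\sum_i\sigma_i)V$, where $\sigma_i:=|\alpha_i|/(1+|\alpha_i|)$.*

For a common value $\alpha$, the decision is therefore efficient if $-1/(n-1)<\alpha<0$. It minimizes $V$ if $\alpha<-1/(n-1)$.

**Proof.** (i) By Lemma 2.1, player $n$ always reduces the other taxes to zero. So for any $d$ and large $K$, the announcement $K\mathbf 1_d$ of player $n-1$ leads to $d$ with no taxes at all. Every positive tax lowers the payoff of player $n-1$, and the conclusion follows. If he enforces the same optimal decision after every history, the earlier players are indifferent among their moves, and we have an equilibrium.

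(ii) Let $T:=\sum_j\tau_j$ and $y_i:=v_i-\sigma_iV$. After division by $1+|\alpha_i|$, the payoff of player $i$ is
$$U_i=y_i(d)-\tau_i+\sigma_iT .$$
Put $p_j:=b_j-\min b_j$ and
$$P_i:=\sum_{j\le i}p_j,\qquad Y_i:=\sum_{j\ge i}y_j,\qquad \kappa_i:=\sum_{j\ge i}\min y_j .$$
We show by downward induction that after every history of length $i-1$,
$$d\text{ maximizes }P_{i-1}+Y_i\quad\text{and}\quad T=\max(P_{i-1}+Y_{i+1})-\kappa_{i+1}. \tag{3}$$
The case $i=1$ gives the conclusion.

Player $n$ maximizes the other taxes, so $\tau_j=p_j(d)$ for $j<n$. Also $\tau_n=\max P_{n-1}-P_{n-1}(d)$. Thus $T=\max P_{n-1}$, and (3) holds for $i=n$.

Let $i<n$ and $G:=P_{i-1}+Y_{i+1}$. Consider any announcement of player $i$, and let $M:=\max(G+p_i)\ge\max G$. By the induction hypothesis, $\tau_i=M-G(d)$ and
$$T=\max(G+p_i-y_{i+1})-\kappa_{i+2}\le M-\kappa_{i+1}.$$
Hence
$$U_i\le(y_i+G)(d)-(1-\sigma_i)M-\sigma_i\kappa_{i+1}\le U^*, \tag{4}$$
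where
$$U^*:=\max(y_i+G)-(1-\sigma_i)\max G-\sigma_i\kappa_{i+1}.$$

Let $e$ maximize $y_i+G$, and let $\delta>0$. The announcement $\max G-G+\delta\mathbf 1_e$ has its minimum in $[0,\delta]$. It leads to $e$, with
$$\tau_i\le\max G-G(e)+\delta,\qquad T\ge\max G-\delta-\kappa_{i+1}.$$
So it gives at least $U^*-2\delta$. In equilibrium both inequalities in (4) are therefore equalities. Since $0<\sigma_i<1$, the decision maximizes $y_i+G$, $M=\max G$, and $T=M-\kappa_{i+1}$. This is (3).

For existence, give each history of length $i-1$ a target decision that maximizes $P_{i-1}+Y_i$, keeping the previous target whenever it qualifies. Let each player $i<n$ announce $\max G-G$, and let player $n$ select the target with zero margins. The prescribed announcement makes $P_i+Y_{i+1}$ constant, so the target is kept. By downward induction these strategies satisfy (3), and each player $i<n$ attains the bound $U^*$. □

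## 6 Other VCG mechanisms

In a general **VCG mechanism** the tax is
$$\tau_i=h_i(b_{-i})-\sum_{j\ne i}b_j(d)$$
for some functions $h_i$. One may hope that another choice of these functions makes all equilibria efficient. For a large class of them this fails.

**Theorem 6.1.** *Suppose that the functions $h_i$ are piecewise linear and the taxes are bounded from below. For all $v_1,\dots,v_{n-1}$ and any two types $v',v''$ of player $n$, some play is an equilibrium play for both types. In particular, at some type profile there is an equilibrium with an inefficient decision.*

**Proof.** Let $Z$ consist of the plays in which

* $u_{n-1}$ is maximal among all plays with the same first $n-2$ announcements, and
* $d$ maximizes both $B_{n-1}+v'$ and $B_{n-1}+v''$.

Given the first $n-2$ announcements, $u_{n-1}$ depends only on $(b_n,d)$. Every such pair occurs in a play satisfying the second condition: take $b_{n-1}=K\mathbf 1_d$ with $K$ large. So $Z$ is closed and semilinear and contains an extension of every history of length $n-2$.

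Apply Lemma 3.1 with $k=n-2$. Let the last two players follow the selected play, and let player $n$ be truthful if player $n-1$ deviates. By the first condition, player $n-1$ cannot gain. By the second, neither type of player $n$ can gain.

For the final claim, take $v'=K\mathbf 1_d$ and $v''=K\mathbf 1_e$ with $d\ne e$ and $K$ large. □

## 7 Example: public project with kind players

We turn to the problem of [1, Section 8]. Here $D=\{0,1\}$, the project costs $c>0$, and $v_i(d)=d(\theta_i-c/n)$ with $\theta_i\in[0,r_i]$. Announcements come from the same intervals. Player $i$ is a **supporter** if $\theta_i>c/n$ and an **opponent** if $\theta_i<c/n$.

In the proofs we subtract the cost share. The type becomes $x_i:=\theta_i-c/n$, and an announcement becomes a number $b_i\in[\ell,\rho_i]$, where $\ell:=-c/n$ and $\rho_i:=r_i-c/n$. The taxes are
$$\tau_j=\Bigl(-\sum_{l\ne j}b_l\Bigr)^+\ \text{ if } d=1,\qquad \tau_j=\Bigl(\sum_{l\ne j}b_l\Bigr)^+\ \text{ if } d=0. \tag{5}$$
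Let
$$L_i:=\sum_{j\ge i}\ell,\qquad X_i:=\sum_{j\ge i}x_j,\qquad R_i:=\sum_{j\ge i}\rho_j .$$
When player $i$ is to move, $B$ denotes the sum of the earlier announcements.

**Theorem 7.1.** *Suppose that $\theta_i\ne c/n$ for all $i<n$. Define $g_n:=\theta_n$ and, for $i<n$,*
$$g_i:=\begin{cases}\min\bigl(\theta_i+\sum_{j>i}r_j,\ \ r_i+g_{i+1}\bigr)&\text{if } i \text{ is a supporter},\\[2pt] \max(\theta_i,\ g_{i+1})&\text{if } i \text{ is an opponent}.\end{cases}$$
*There is an equilibrium in which all players are kind. In every such equilibrium the project takes place if $g_1>c$ and is cancelled if $g_1<c$. If all $r_i\ge c/n$, no tax is paid.*

**Proof.** Let $z_i:=g_i+L_i$, so that $L_i\le z_i\le R_i$ and $z_1=g_1-c$. For $i<n$, put $a_i:=x_i+R_{i+1}$ for a supporter and $a_i:=x_i+L_{i+1}$ for an opponent. The recursion says that
$$z_i\text{ is the point of }[\ell+z_{i+1},\ \rho_i+z_{i+1}]\text{ nearest to }a_i. \tag{6}$$
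We show by downward induction that, whenever player $i$ is to move:

(a) the decision is 1 if $B+z_i>0$, and 0 if $B+z_i<0$;

(b) the taxes are those that would result if each player $j\ge i$ announced $\rho_j$ (for decision 1) or $\ell$ (for decision 0).

For $i=1$, these statements and (5) give the claims about every equilibrium.

For player $n$, the utility of decision 1 minus that of decision 0 is $B+x_n$, and truth-telling secures the better one. The corresponding extreme announcement keeps the decision and minimizes every other tax. This gives (a) and (b) for $i=n$.

Let $i<n$. By (b) for $i+1$, the tax of player $i$ depends on his announcement only through the decision. His utility for decision 1 minus that for decision 0 is
$$x_i-(-B-R_{i+1})^++(B+L_{i+1})^+ .$$
This equals $x_i$ for $B\in[-R_{i+1},-L_{i+1}]$ and has slope 1 outside that interval. So it has the sign of $B+a_i$.

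Suppose that $B+z_i>0$. By (6), the announcement $\rho_i$ leads to decision 1.

*Case 1.* $z_i=\ell+z_{i+1}$. Then every announcement leads to decision 1.

*Case 2.* $z_i>\ell+z_{i+1}$. Then $a_i\ge z_i$, so player $i$ strictly prefers decision 1.

The argument for $B+z_i<0$ is symmetric, which proves (a).

For (b), suppose that the equilibrium announcement $b<\rho_i$ leads to decision 1. Then $B+b+z_{i+1}\ge0$, so $\rho_i$ also leads to decision 1. By (5) and the induction hypothesis, it leaves $\tau_i$ unchanged and raises no other tax. As player $i$ is kind, both announcements give the same taxes. Decision 0 is symmetric.

For existence, let each player $i$ announce $\rho_i$ if $B+z_i\ge0$, and $\ell$ otherwise. Player $n$ names 1 in the first case and 0 in the second. By (6), all later players then choose the same side as player $i$. So the decision is 1 exactly when $B+z_i\ge0$, and (b) holds.

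The two cases above, now with weak preference when $B+z_i=0$, show that no player gains by deviating. By (5), the prescribed announcement minimizes every tax among the announcements with the same decision. □

For equal bounds the recursion amounts to counting heads.

**Corollary 7.2.** *Suppose that all players are kind, all $r_i=r$, and all types lie in $(0,r)\setminus\{c/n\}$.*

(i) *If $r=c/q$ with $q\in\{1,\dots,n-1\}$, the project takes place if and only if at least $q$ of the first $n-1$ players are supporters.*

(ii) *If $r=2c/n$ and $n$ is odd, the project takes place if and only if a majority of all players are supporters.*

**Proof.** Let $k_i$ be the number of supporters among $i,\dots,n-1$. We claim that $g_i=k_ir+\theta_i^*$, where $\theta_i^*$ is the type of some player on the same side of $c/n$ as player $n$. This is clear for $i=n$. Let $i<n$.

*Case 1.* Player $i$ is an opponent. If $k_{i+1}\ge1$ or player $n$ is a supporter, then $g_i=g_{i+1}$. Otherwise $g_i$ is the larger of the types of two opponents.

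*Case 2.* Player $i$ is a supporter. Then
$$g_i=\min\bigl((n-i)r+\theta_i,\ k_ir+\theta^*_{i+1}\bigr).$$
If $k_i<n-i$ or player $n$ is an opponent, the second term is the smaller. Otherwise $g_i$ is $k_ir$ plus the smaller of the types of two supporters.

This proves the claim. It remains to compare $k_1r+\theta_1^*$ with $c$, which equals $qr$ in (i) and $\frac{n-1}2r+\frac cn$ in (ii). □

**Example 7.3.** Take the values from [1, Section 7], with $c=300$ and announcements in $[0,300]$. The quota is 1, and C is the only supporter.

| values of A, B, C | efficient decision | C is last | C is not last |
|---|---|---|---|
| 60, 70, 250 | 1 | 0 | 1 |
| 60, 70, 150 | 0 | 0 | 1 |

Kind players pay no tax. However, they take the wrong decision in two of the six orderings for the first profile, and in four for the second.

## 8 Example: public project with spiteful players

With bounded types the last player cannot always make the margin zero, so Theorem 4.1 does not apply. Efficiency is restored when the other players are spiteful too.

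**Theorem 8.1.** *For all bounds $r_i$ and all types, the problem of Section 7 has an equilibrium in which all players are spiteful. Every such equilibrium yields an efficient decision.*

**Proof.** When player $i$ is to move, put $t:=-B-X_{i+1}$, so that $B+X_i=x_i-t$.

If $B+X_i\ge0$, define the **1-continuation** as follows. Player $i$ announces $\max(\ell,t)$, the later players use the same rule, and the decision is 1. This is well defined: the announcement is at most $x_i$, and the new sum $B'=\max(B+\ell,-X_{i+1})$ satisfies $B'+X_{i+1}\ge0$. By induction, using $L_{i+1}\le X_{i+1}$, the sum of all $n$ announcements is $(B+L_i)^+$. If $B+X_i\le0$, define the **0-continuation** symmetrically, with $\min(\rho_i,t)$.

Suppose that player $i$ announces some $b\ge t$ and the 1-continuation follows. By (5), his tax is
$$\bigl(\min(b,\,-B-L_{i+1})\bigr)^+. \tag{7}$$
An earlier player $j$ pays $\bigl(b_j-(B+b+L_{i+1})^+\bigr)^+$. A later player $j$ pays
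$$\bigl(\min\bigl(\max(\ell,-B_{j-1}-X_{j+1}),\ -B_{j-1}-L_{j+1}\bigr)\bigr)^+,$$
where $B_{j-1}$ is continuous and non-decreasing in $b$. We conclude:

(∗) All taxes are continuous in $b$. Lowering $b$ weakly lowers $\tau_i$ and weakly raises every other tax.

The symmetric statement holds for $b\le t$ and the 0-continuation.

We now show by downward induction that, whenever player $i$ is to move:

(a) the decision is 1 if $B+X_i>0$, and 0 if $B+X_i<0$;

(b) if the decision is $d$, the taxes are those of the $d$-continuation.

For $i=1$, (a) is efficiency. For $i=n$, (a) holds as in Theorem 7.1. Part (b) holds because the announcement in the $d$-continuation maximizes every other tax among those that permit $d$.

Let $i<n$. By the induction hypothesis, announcements above $t$ lead to 1 and announcements below $t$ lead to 0.

*Case 1.* $t\notin[\ell,\rho_i]$. All announcements lead to the same decision, which agrees with the sign of $x_i-t$.

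*Case 2.* $t\in[\ell,\rho_i]$. Since $-B-L_{i+1}\ge t$, formula (7) shows that an announcement leading to 1 gives utility at most $x_i-t^+$. Symmetrically, one leading to 0 gives at most $-(-t)^+$. The first bound minus the second is $x_i-t$. If $x_i>t$, announcements slightly above $t$ are admissible and approach the first bound, so the decision is 1. The case $x_i<t$ is symmetric.

This proves (a). For (b), suppose that the equilibrium announcement $b$ leads to 1. Then $B+X_i\ge0$ and $b\ge b^*:=\max(\ell,t)$. If $b=b^*$, the induction hypothesis gives (b).

Otherwise every $b'\in(b^*,b)$ leads to 1. By (∗) and the optimality of $b$, it gives the same $\tau_i$. By (∗) and spite, it gives the same taxes for all players. Letting $b'$ tend to $b^*$ proves (b). Decision 0 is symmetric.

For existence, give each history the target 1 if $B+X_i>0$ and the target 0 if $B+X_i<0$. In case of equality keep the previous target, or take 1 at the start. Let each player move according to the continuation for the current target, which is then preserved.

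In Case 1 this move is optimal by (∗). In Case 2 it is the announcement $t$, which attains the larger of the two bounds. By (∗), it also maximizes every other tax among the moves with the same decision. So all players are spiteful. □
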